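# The Activation Function Sets the Sample Complexity of Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples a wide, norm-regularized network needs to learn the sum of $m$ tokens modulo $p$. For two-layer networks of nearly maximal margin, the answer is $\widetilde\Theta(p)$ with sine activation, $\widetilde\Theta(pm)$ with sigmoid or tanh, and $\widetilde\Theta(pm^2)$ with ReLU. The separation also holds for minimizers of cross-entropy with weight decay. Sine networks generalize from $\widetilde{\mathcal O}(p)$ examples however wide they are. Below their thresholds, overparameterized sigmoidal networks and ReLU networks of any fixed depth give the correct test label vanishing probability. Finally, we prove that maximum-margin sine networks extrapolate: $n$ examples of length about $m$ give high accuracy up to length $\widetilde\Omega(m\sqrt{n/p})$.

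## 1 Introduction

Huang and Li (2025) proposed that a periodic activation makes a periodic task provably easier to learn, and they tested this on modular addition. In their experiments, sine networks need less data than ReLU networks and stay accurate on sequences far longer than those seen in training.

Their theorems leave both observations unexplained. Their uniform convergence bound is $\widetilde{\mathcal O}(dp)$ at width $d$ for sine, sigmoid and ReLU alike. Their ReLU width lower bound does not constrain wide networks. For wide networks they compare two upper bounds: $\widetilde{\mathcal O}(p^2)$ examples for sine, and a bound exponential in $m$ for ReLU, which they attribute to their construction. They also show that a length-independent sine network exists, but not that a training objective selects one. We therefore ask:

> *When width is no constraint, does the activation change how much data is needed, and by how much?*

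We answer this up to logarithmic factors (Table 1).

1. **A separation under weight decay.** Regularized sine networks learn from $\widetilde{\mathcal O}(p)$ examples at every width $d\ge C\log p$. With the same objective, overparameterized sigmoidal networks need $\widetilde\Omega(pm)$ examples to get appreciably below the test loss of uniform guessing. ReLU networks of any fixed depth need $\widetilde\Omega(pm^2)$ (Thm. 5.1).

2. **Sharp margins and thresholds.** For each activation we find the optimal two-layer normalized margin. We also find the sample size at which all nearly optimal networks have small $0$–$1$ error (Thm. 5.3). The upper bounds come from a new multiclass margin bound (Thm. 5.2).

3. **A norm barrier for nonperiodic activations.** Confident predictions require a normalized weight scale of $\Omega(\sqrt m)$, at any width and, for ReLU, at any depth (Thm. 4.1). A constant scale suffices for sine.

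4. **Provable length extrapolation.** For odd $p$, a sine network within a factor $1-\varepsilon$ of the margin of the Fourier solution extrapolates to length of order $m/\sqrt{\varepsilon+\widetilde{\mathcal O}(p/n)}$. The dependence on $\varepsilon$ is optimal (Thm. 6.1).

**Table 1.** Wide two-layer networks, up to logarithmic factors. The earlier sine bound normalizes the margin by a smaller norm than ours.

| Activation | Huang and Li (2025) | Optimal normalized margin | Sample complexity $n_\sigma$ |
|---|---|---|---|
| Sine | at most $p^2$ examples | $1$ | $p$ |
| Sigmoid, tanh | no width-independent bound | $m^{-1/2}+\sqrt{p/n}$ | $pm$ |
| ReLU | at most $p^2m^{O(m)}$ examples | $m^{-1/2}+\sqrt{pm/n}$ | $pm^2$ |

## 2 Related work

**Modular addition.** Morwani et al. (2024) derive Fourier features from margin maximization on the full addition table. We borrow their device of averaging the margin over incorrect classes. Mohamadi et al. (2024) separate kernel methods from quadratic networks, and He et al. (2026) analyze training dynamics for two summands. McCracken et al. (2025) observe that logarithmically many frequencies suffice. Our focus is the dependence on the activation and on the number of summands.

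**Memorization versus generalization.** Varma et al. (2023) explain grokking by comparing the norms of memorizing and generalizing circuits. The closest theorem to our lower bounds is due to Ardeshir, Hsu and Sanford (2023). They show that minimum-norm two-layer ReLU interpolation of full parity has nearly trivial squared error until the sample size is almost quadratic in the dimension. We follow their strategy of showing that memorizing is cheaper than generalizing. Our deep memorizer adapts the gradient-step constructions of Daniely (2020) and Bubeck et al. (2020). Our shallow one uses random Fourier features (Rahimi and Recht, 2007).

**Oscillation under norm constraints.** Nakhleh and Nowak (2026) show that depth does not make large second-order variation along a line cheap. We need an average-case statement that survives conditioning on a label. We obtain it from a discrete form of Kato's inequality (Kato, 1972). Our estimate for threshold units is a label-conditioned analogue of the noise-sensitivity bound of Peres (2004).

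**Margin bounds.** The vector contraction used by Huang and Li costs a factor $\sqrt p$ in the error. Bartlett, Foster and Telgarsky (2017) avoid such factors by covering, but their $(2,1)$-norms can grow with width. We combine Maurey's sampling argument, chaining, and sup-norm covers of linear classes (Zhang, 2002).

## 3 Model setup

**Notation.** Write $[p]=\{0,\dots,p-1\}$, $\omega=e^{2\pi i/p}$ and $u_+=\max\{u,0\}$. Row $c$ of a matrix $V$ is $V_c$, and $\|V\|_2$ is the spectral norm. Throughout, $p\ge2$, $m\ge4$, $n\ge p$, $\delta\in(0,\frac12]$ and
$$\Lambda=\log(pmn/\delta)>3 .$$
The letter $C$ denotes a large absolute constant that may change between occurrences. Tildes hide factors $\Lambda^C$. "With high probability" means with probability at least $1-\delta$ over the training set. Our sample lower bounds assume
$$\min\{m,p\}\ge C_0\Lambda \tag{1}$$
for a large absolute constant $C_0$. This permits lengths from logarithmic to exponential in $p$.

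**Task and data.** Tokens $s_1,\dots,s_m$ are independent and uniform on $[p]$. The input is $X=\sum_i e_{s_i}\in\mathbb R^p$ and the label is $Y=\sum_i s_i \bmod p$. Their joint law is $\mathcal D_m$. Except in Sec. 6, the training set $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn from $\mathcal D_m^n$.

**Model.** A two-layer network of width $d$ has scores
$$f(x)=V\sigma(Wx+b)+\beta\in\mathbb R^p.$$
The activation is sine, ReLU, or *sigmoidal*. Sigmoidal means that $\sigma:\mathbb R\to[-1,1]$ is continuous and nondecreasing, with $\sigma(\infty)-\sigma(-\infty)\ge1$. We set $n_\sigma=p$ for sine, $n_\sigma=pm$ for sigmoidal activations, and $n_\sigma=pm^2$ for ReLU.

A ReLU network may also have depth $L>2$, with hidden matrices $W_1,\dots,W_{L-1}$ and biases in every layer. Then $d$ is the width of the first hidden layer.

Put $\rho=\sqrt d$ for the bounded activations and $\rho=p^{-1/2}\prod_\ell\|W_\ell\|_F$ for ReLU. We use three scales:
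$$N_F=\frac{\rho\|V\|_F}{\sqrt p}\ \le\ N_{\rm row}=\rho\max_c\|V_c\|_2\ \le\ N_2=\rho\|V\|_2 .$$
The margin is $\gamma(x,y)=f_y(x)-\max_{c\ne y}f_c(x)$, and $\gamma(S)$ is its minimum over $S$. The *normalized margin* is $\bar\gamma=\gamma(S)/N_2$. For ReLU, this is $\sqrt p$ times the normalized margin of Huang and Li.

We measure test performance by the cross-entropy $\mathcal L$, the $0$–$1$ error, and the *soft accuracy*:
$$\operatorname{err}_m=\mathbb P_{\mathcal D_m}[\gamma(X,Y)\le0],\qquad \operatorname{sacc}(f)=\mathbb E\,\operatorname{softmax}(f(X))_Y .$$
Soft accuracy is the accuracy of a label sampled from the network's prediction.

**Training.** Let $\widehat{\mathcal L}$ be the average training cross-entropy. The objective is
$$J_\lambda=\begin{cases}\widehat{\mathcal L}+\lambda\frac dp\|V\|_F^2&\text{(sine or sigmoidal)},\\[2pt] \widehat{\mathcal L}+\lambda\big(\|V\|_F^2+\sum_\ell\|W_\ell\|_F^2\big)&\text{(ReLU)}.\end{cases}$$
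The choice of penalized layers follows the experiments of Huang and Li. By homogeneity, giving the ReLU layers different positive coefficients only changes $\lambda$.

A *$\lambda$-solution* is a network that is stationary in $(V,\beta)$ and satisfies $J_\lambda\le(1+1/L)\inf J_\lambda$. Every global minimizer qualifies. We allow slack because the infimum need not be attained.

## 4 Expressivity under norm constraints

Our first result shows that a nonperiodic network of small scale cannot be confidently correct. App. A outlines all the proofs, and Apps. B and C give the details for this section.

**Theorem 4.1 (Norm barrier).** *Consider a two-layer sigmoidal network or a ReLU network of any depth, with arbitrary widths and biases. Put $\kappa=N_F/\sqrt m$. For every $t>0$,*
$$\mathcal L\ge\log p-C\kappa,\qquad \mathbb P[\gamma(X,Y)\ge t]\le\frac1p+C\sqrt{\frac\kappa t},\qquad \operatorname{sacc}(f/t)\le\frac ep+C\sqrt{\frac\kappa t}.$$

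The next result shows that the sum can be computed at this scale. It also shows that memorizing is cheaper when $n\ll n_\sigma$.

**Theorem 4.2 (Cost of fitting the sample).** *With high probability, there are networks with $\gamma(S)\ge1$ as follows.*

1. ***Sine.** One has $N_2\le2$ if $d\ge2p$. One has $N_F^2\le12$ if $d\ge C\log p$.*
2. ***Sigmoidal or two-layer ReLU, computing the sum.** One has $N_2\le\Lambda^C\sqrt m$ if $d\ge\Lambda^C(p+m^2)$.*
3. ***Sigmoidal or two-layer ReLU, memorizing.** Under (1), one has $N_F\le\Lambda^C\sqrt{mn/n_\sigma}$ if $d\ge\Lambda^Cn/p$. The same bound holds for $N_2$ if $d\ge\Lambda^Cn$.*
4. ***Deep ReLU, memorizing.** Assume (1), $L\ge3$ and $d\ge\Lambda^Cn/p$, and let the later hidden layers have width at least $2\lceil\log_2p\rceil$. Then one has $N_F\le\min\{\Lambda^L,p^2\}\Lambda^C\sqrt{mn/n_\sigma}$.*

The condition $d\ge\Lambda^Cn/p$ asks only that the number of parameters exceed the number of examples by a polylogarithmic factor.

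## 5 Generalization in the overparameterized regime

We first compare activations under weight decay. The proofs for this section are in Apps. D and E.

**Theorem 5.1 (Separation under weight decay).**

1. ***Sine.** Let $\lambda\le\frac12$, $d\ge C\log p$ and $n\ge\Lambda^Cp/\lambda^3$. With high probability, every $\lambda$-solution satisfies*
$$\max\{\operatorname{err}_m,\ 1-\operatorname{sacc}\}\le C\sqrt\lambda\,\log(p/\lambda).$$

2. ***Sigmoidal, or ReLU of depth $L\ge2$.** Assume (1) and $d\ge\Lambda^Cn/p$, and let any later hidden layers have width at least $2\lceil\log_2p\rceil$. With high probability, for all $\lambda>0$, every $\lambda$-solution satisfies*
$$\mathcal L\ge\log p-\eta,\qquad \operatorname{sacc}\le\frac ep+\sqrt\eta,$$
*where*
$$\eta=\min\{\Lambda^L,p^2\}\,\Lambda^C\log(e+1/\lambda)\sqrt{n/n_\sigma}.$$

With $\lambda$ inverse polylogarithmic in $p$, sine networks therefore succeed from $\widetilde{\mathcal O}(p)$ examples. With any $\lambda$ that is at least inverse polynomial, sigmoidal networks need $\widetilde\Omega(pm)$ examples and fixed-depth ReLU networks need $\widetilde\Omega(pm^2)$. At unrestricted depth, ReLU networks still need $\widetilde\Omega(m^2/p^3)$. For $m=e^{p/C}$, the gap is between polynomially and exponentially many examples in $p$.

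Part 1 uses near-optimality only to bound the training loss. It therefore applies to any stationary point whose training loss is at most $20\lambda\log^2(p/\lambda)$. Its main ingredient is the following bound.

**Theorem 5.2 (Width-independent multiclass margin bound).** *Put $H=p$ for sine and sigmoidal activations, and $H=pm$ for ReLU. Fix $Q>0$ and $\varepsilon\in(0,1)$, and suppose*
$$n\ge\Lambda^C(HQ^2+p)/\varepsilon^2. \tag{2}$$
*With high probability, the following holds for all two-layer networks with $N_{\rm row}\le Q$, of any width. If $\gamma(x_i,y_i)\ge1$ for all but $\varepsilon n$ examples, then $\mathbb P[\gamma(X,Y)<\frac12]\le16\varepsilon$.*

Combining this with Sec. 4 gives matching bounds in the margin framework of Huang and Li.

**Theorem 5.3 (Sharp margins and sample thresholds).** *Consider two-layer networks, with $d\ge2p$ for sine and $d\ge\Lambda^Cpm^2$ otherwise. Assume (1) and $n\ge\Lambda^Cp$. Let $\bar\gamma^\star$ be the supremum of the normalized margin on $S$. With high probability:*

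1. *For sine, $\bar\gamma^\star=\Theta(1)$. For the other activations, $\bar\gamma^\star=\widetilde\Theta\big(m^{-1/2}\max\{1,\sqrt{n_\sigma/n}\}\big)$.*
2. *Every network with $\bar\gamma\ge\bar\gamma^\star/2$ has $\operatorname{err}_m\le\widetilde{\mathcal O}(\sqrt{n_\sigma/n})$. This part does not need (1).*
3. *For sigmoidal and ReLU activations, some network with $\bar\gamma\ge0.99\,\bar\gamma^\star$ has*
$$\operatorname{err}_m\ge1-\frac6p-\widetilde{\mathcal O}\big((n/n_\sigma)^{1/4}\big).$$

For sine, the matching lower bound is the $\Omega(p)$ bound of Huang and Li (2025, App. E) for learners that are equivariant under label permutations.

**Remark 5.4.** Theorem 5.1(2) covers every minimizer and bounds its test loss and soft accuracy. Theorem 5.3(3) bounds the $0$–$1$ error of some nearly optimal network. We do not rule out that an exact minimizer ranks the correct label first by a vanishing gap. The proof of Theorem 5.3(3) shows that a small change in the output bias would erase such a gap.

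## 6 Generalization in the out-of-domain regime

Now draw the length of each training example uniformly from $\{m,\dots,2m\}$. When $2(p-1)$ divides $d$, the Fourier network of App. C has normalized margin
$$\gamma_0=\sqrt{\frac p{2(p-1)}}$$
at every length. Any sine network that comes close to this value on the training set must extrapolate.

**Theorem 6.1 (Margin controls length extrapolation).** *Let $p$ be odd and $n\ge Cp\Lambda$. With high probability, for all $\varepsilon\in[0,\frac12]$, every sine network of any width with $\bar\gamma\ge(1-\varepsilon)\gamma_0$ satisfies*
$$\operatorname{err}_M\le C\Big(\varepsilon+\frac{p\Lambda}n\Big)\Big(\frac Mm\Big)^2\qquad\text{for all }M\ge m.$$
*Conversely, for each $\varepsilon\in(0,\frac12]$, some sine network with $\bar\gamma\ge(1-\varepsilon)\gamma_0$ has $\operatorname{err}_M=1$ at $M=\lceil\pi m/\sqrt\varepsilon\rceil$.*

A maximum-margin network of width divisible by $2(p-1)$ meets the hypothesis with $\varepsilon=0$. It reaches length $M$ from $\widetilde{\mathcal O}(pM^2)$ examples of length at most eight. A wide ReLU network needs that many examples when trained at length $M$ itself. The proof is in App. F.

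## 7 Conclusion

The statistical benefit of periodicity persists at unlimited width. Sine saves a factor $m$ in sample size over sigmoidal activations and a factor $m^2$ over ReLU, and margin maximization also makes it extrapolate. These results describe the solutions that training objectives select. They do not bound the time gradient methods take to find them. The $0$–$1$ error of exact nonperiodic minimizers and the precise extrapolation range of exact sine maximizers remain open.

## A Proof outlines

**Lower bounds.** Resampling two tokens erases all information about the label. Yet averaging over this resampling moves a normalized linear or threshold unit by only $O(m^{-1/2})$ in mean. ReLU and maxima do not amplify this movement, which gives the norm barrier. When $n\ll n_\sigma$, a memorizer lies below the barrier, and so does every regularized solution.

**Upper bounds.** We approximate the hidden units at dyadic precisions and subsample them at each precision. We then cover the output matrix as one linear map, after discarding the few points with large features.

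**Extrapolation.** A margin near $\gamma_0$ forces the class means of a typical unit to have variance near $\frac12$. Only units close to a character of $\mathbb Z/p\mathbb Z$ have this property, and their phase error grows at most linearly with length.

**Tools.** Besides the inequalities of Hoeffding, Bernstein and McDiarmid, we use two results.

- *Kolmogorov–Rogozin inequality* (Rogozin, 1961). Suppose every closed interval of length $r>0$ misses $\xi$ with probability at least $q$. Then a sum of $N$ independent copies of $\xi$ lies in any such interval with probability at most $C/\sqrt{Nq}$.
- *Matrix Chernoff inequality* (Tropp, 2012). Let $\Sigma$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $R$, and let $\delta'\le\frac12$. Then $\|\Sigma\|_2\le C(\|\mathbb E\Sigma\|_2+R\log(q/\delta'))$ with probability at least $1-\delta'$.

Each theorem uses a bounded number of high-probability events. Dividing $\delta$ among them changes only constants.

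## B Proof of the norm barrier

For a distribution $\nu$ on $[p]$, let $\mathbb P_\nu$ draw $Y\sim\nu$ and then draw the tokens uniformly subject to having sum $Y$. The tokens are exchangeable. Any $m-1$ of them are independent, uniform, and independent of $Y$. For a function $g$ of the tokens, define
$$T_\nu g=\binom m2^{-1}\sum_{i<j}\mathbb E_\nu[g\mid s_k,\ k\ne i,j],\qquad \|g\|_*=\sup_\nu\mathbb E_\nu|g-T_\nu g| .$$
The operator $T_\nu$ is self-adjoint, preserves order, and fixes constants. In particular, $\|\cdot\|_*$ is a seminorm that vanishes on constants.

**Lemma B.1.** *For all functions $g,g_k$, classes $c,c'$, vectors $w$ and thresholds $t$:*

1. $\|\max_kg_k\|_*\le\sum_k\|g_k\|_*$. *In particular,* $\|g_+\|_*\le\|g\|_*$.
2. $|\mathbb E[g\mid Y=c]-\mathbb E[g\mid Y=c']|\le2\|g\|_*$.
3. $\|w\cdot X\|_*\le2\|w\|_2/\sqrt{pm}$.
4. $\|\mathbf 1\{w\cdot X>t\}\|_*\le C/\sqrt m$.

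*Proof.* (1) Since $g-T_\nu g$ has mean zero, $\mathbb E_\nu|g-T_\nu g|=2\mathbb E_\nu(g-T_\nu g)_+$. Take $g=\max_kg_k$. At a point where $g=g_k$, we have $g-T_\nu g\le g_k-T_\nu g_k$. Hence $(g-T_\nu g)_+\le\sum_k(g_k-T_\nu g_k)_+$, and we take expectations.

(2) Let $\nu$ be uniform on $\{c,c'\}$, and let $u=\mathbf 1\{Y=c\}-\mathbf 1\{Y=c'\}$. Then $T_\nu u=0$. The difference of the class means is $2\mathbb E_\nu[gu]=2\mathbb E_\nu[(g-T_\nu g)u]$, and $|u|\le1$.

(3) Centering $w$ changes $w\cdot X$ by a constant and does not increase $\|w\|_2$. For centered $w$, each resampled token contributes mean zero, so $(I-T_\nu)(w\cdot X)=\frac2m\,w\cdot X$. Pairwise independence gives $\mathbb E_\nu(w\cdot X)^2=m\|w\|_2^2/p$.

(4) Shift $w$ and $t$ so that zero is a median of the entries of $w$. Put $r_i=|w_{s_i}|$ and
$$A_i=\{r_i>0,\ |w\cdot X-t|\le4r_i\}.$$
Obtain $X'$ by resampling $s_1,s_2$ under $\mathbb P_\nu$, conditionally on the other tokens. By symmetry and Jensen's inequality, it suffices to bound the probability that the indicator differs at $X$ and $X'$.

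If it differs, both $w\cdot X$ and $w\cdot X'$ lie within $r_1+r_2+r_1'+r_2'$ of $t$, and the largest of these four terms is positive. By exchangeability, this has probability at most $4\mathbb P_\nu(A_1)$.

If $A_1$ holds and $r_m>r_1$, then $A_m$ holds. Swapping tokens $1$ and $m$ therefore gives
$$\mathbb P_\nu(A_1)\le2\mathbb P_\nu(A_1,\ r_m\le r_1)\le2\mathbb P_\nu\Big(r_1>0,\ \Big|\sum_{i=2}^{m-1}w_{s_i}-t\Big|\le6r_1\Big).$$
The last event involves only $s_1,\dots,s_{m-1}$, which are independent.

Let $q(r)=\mathbb P(r_2\ge r)$ for $r>0$. An interval of length $r/2$ either contains zero or lies strictly on one side of it. In both cases it misses $w_{s_2}$ with probability at least $q(r)/2$. Condition on $r_1$ and apply the Kolmogorov–Rogozin inequality to $24$ such intervals. This gives $\mathbb P_\nu(A_1)\le Cm^{-1/2}\,\mathbb E[q(r_1)^{-1/2};\,r_1>0]$. The expectation is at most $2$, because $\mathbb P(r_1>0,\ q(r_1)\le u)\le u$ for all $u\ge0$. ∎

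**Proof of Theorem 4.1.** For ReLU, consider the vector of seminorms of the units in a layer. By parts 1 and 3 of the lemma, its Euclidean norm is at most $2\|W_1\|_F/\sqrt{pm}$ in the first layer. Layer $\ell$ multiplies this norm by at most $\|W_\ell\|_F$.

For a sigmoidal activation, apply part 4 to $\sigma(u)=\sigma(-\infty)+\int\mathbf 1\{u>t\}\,d\sigma(t)$. In both cases $\|f_c\|_*\le C\rho\|V_c\|_2/\sqrt m$, so
$$\frac1p\sum_c\|f_c\|_*\le C\kappa. \tag{3}$$

*Cross-entropy.* By Jensen's inequality, part 2 and (3),
$$\log p-\mathcal L\le\mathbb E\Big[f_Y-\frac1p\sum_cf_c\Big]=\frac1{p^2}\sum_{c,c'}\big(\mathbb E[f_c\mid Y=c]-\mathbb E[f_c\mid Y=c']\big)\le C\kappa .$$

*Margin.* Fix a set $A$ of $k\ge2$ classes. For $c\in A$, put
$$u_c=f_c-\max_{c'\in A\setminus\{c\}}f_{c'},\qquad \psi_c=\frac{(u_c)_+-(u_c-t)_+}t .$$
Then $\sum_{c\in A}\psi_c\le1$. Part 1 gives $\|\psi_c\|_*\le\frac2t\sum_{c'\in A}\|f_{c'}\|_*$. Also $\psi_c=1$ whenever $\gamma(X,c)\ge t$. Use part 2 to move all the conditional expectations of the $\psi_c$ to one common class. This yields
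$$\frac1k\sum_{c\in A}\mathbb P[\gamma(X,Y)\ge t\mid Y=c]\le\frac1k+\frac4t\sum_{c\in A}\|f_c\|_* .$$
Averaging over uniformly random $A$ gives the bound $1/k+Ck\kappa/t$. We may assume $\kappa<t$, and we take $k=\min\{p,\lceil\sqrt{t/\kappa}\rceil\}$.

*Soft accuracy.* Let $G$ have independent standard Gumbel entries. For any $u\in\mathbb R^p$, the index of the largest entry of $u+G$ has law $\operatorname{softmax}(u)$. So $f(x)+tG$ has margin at least $t$ for label $y$ with probability
$$\operatorname{softmax}(f(x)/t-e_y)_y\ge e^{-1}\operatorname{softmax}(f(x)/t)_y .$$
Adding $tG$ to the output bias leaves $\kappa$ unchanged. Apply the margin bound and average over $G$. ∎

## C High-margin interpolating solutions

Put $\bar x=\frac mp\mathbf 1$ and $z=(x-\bar x)/\sqrt m$. Let $n_c$ be the number of examples with label $c$.

**Lemma C.1 (Geometry of the sample).** *With high probability,*
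$$\max_i\|z_i\|_2\le C\sqrt\Lambda,\qquad \Big\|\sum_iz_iz_i^\top\Big\|_2\le\frac{C\Lambda^2n}p,\qquad \max_cn_c\le\frac{C\Lambda n}p .$$
*If $n\ge Cp\Lambda$, then also $n/(2p)\le n_c\le2n/p$ for all $c$. Under (1), also $\|z_i\|_2\ge1/C$ and $\|z_i-z_k\|_2\ge1/C$ for all $i\ne k$.*

*Proof.* We have $\mathbb Ezz^\top\preceq I/p$, and changing one token moves $z$ by at most $\sqrt{2/m}$. McDiarmid's inequality gives the first bound. Matrix Chernoff, applied after truncating at this bound, gives the second. The counts $n_c$ are binomial with mean $n/p$, so their bounds follow from Bernstein's inequality.

For separation, put $\mu=\min\{m,p\}$ and $t=\mu/m$. For independent inputs $X,X'$ and $g\sim\mathcal N(0,I_p)$,
$$\mathbb Ee^{-t\|X-X'\|_2^2/2}=\mathbb E_g\Big(\frac1{p^2}\sum_{r,r'}\cos\big(\sqrt t\,(g_r-g_{r'})\big)\Big)^m .$$
The inner average is a squared modulus, so it is nonnegative. Except with probability $2e^{-p/C}$, each of the intervals $\pm[\frac12,\frac32]$ contains at least $p/10$ entries of $g$. In that case the inner average is at most $1-t/C$.

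The expectation is thus at most $3e^{-\mu/C_1}$ for an absolute constant $C_1$. Markov's inequality gives $\mathbb P[\|z-z'\|_2^2\le1/C_1]\le3e^{-\mu/(2C_1)}$. Moreover, $\mathbb P[\|z\|_2\le r]^2\le\mathbb P[\|z-z'\|_2\le2r]$. A union bound using (1) finishes the proof. ∎

The next lemma converts a mixture of sinusoids into a nonperiodic network.

**Lemma C.2.** *Let $q\le p$, $B,K\ge1$ and $\varepsilon\in(0,1]$. Let $(A,w,b)\in\mathbb C^q\times\mathbb R^p\times\mathbb R$ be random. Suppose that, almost surely, $\|A\|_\infty\le K$ and $|w\cdot x_i+b|\le B$ for all $i$. Suppose also that $\mathbb E|u\cdot A|^2\le K$ for every real unit vector $u$.*

*If $d\ge CB^4K\Lambda/\varepsilon^2$, then for ReLU and for each sigmoidal activation, some network of width $d$ is within $\varepsilon$ of*
$$\mathbb E\operatorname{Re}\big[Ae^{i(w\cdot x+b)}\big]$$
*in every coordinate at every training input. It satisfies $\|V\|_F\le CB\sqrt{qK/d}$ and, for ReLU, $\|W\|_F^2\le Cd\,\mathbb E\|w\|_2^2$. If in addition $d\ge\Lambda\sup\|A\|_2^2/K$, we may also require $\|V\|_2\le CB\sqrt{K/d}$.*

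*Proof.* Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $F(t)=\chi(t/B)e^{it}$. Then $|F'|,|F''|\le C$, and
$$F(t)=\int F'(\tau)\mathbf 1\{t>\tau\}\,d\tau=\int F''(\tau)(t-\tau)_+\,d\tau .$$
Draw $\tau$ uniformly from $[-2B,2B]$. For ReLU, put $v=4B\operatorname{Re}[AF''(\tau)]$ and $h(x)=(w\cdot x+b-\tau)_+$. For sigmoidal activations, use $F'$ and the step function instead.

At the training inputs, the target equals $\mathbb E[vh(x)]$ and $|h|\le3B$. Moreover, $\|v\|_\infty\le CBK$ and $\mathbb Evv^\top\preceq CB^2KI$.

Take $d$ independent copies and set $V=(v_1,\dots,v_d)/d$. By Bernstein's inequality, all errors are at most $\varepsilon/2$ with probability at least $0.9$. Each Frobenius bound holds with probability at least $0.9$ by Markov's inequality. So does the spectral bound, by matrix Chernoff. Some draw therefore satisfies all the requirements.

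Almost surely, no training input lies on a threshold. So a step can be replaced by
$$\frac{\sigma(T\,\cdot)-\sigma(-\infty)}{\sigma(\infty)-\sigma(-\infty)}$$
with $T$ large. The constant goes into $\beta$, and the norms of $V$ do not increase. ∎

### Proof of Theorem 4.2

**Part 1.** Two sine units with weights $w_r=2\pi kr/p$ and biases $0$ and $\pi/2$ compute the sine and cosine of $2\pi ky/p$. With output weights $\sin(2\pi kc/p)$ and $\cos(2\pi kc/p)$, they contribute $\cos(2\pi k(y-c)/p)$ to score $c$. This is the construction of Huang and Li.

The *Fourier network* uses every $k\ne0$ exactly $R=\lfloor d/(2p-2)\rfloor$ times. It has
$$f_c=R\,(p\mathbf 1\{y=c\}-1),\qquad VV^\top=R\,(pI-\mathbf 1\mathbf 1^\top).$$
Thus $\bar\gamma=\sqrt{Rp/d}\ge\frac12$, and $\bar\gamma=\gamma_0$ when $2(p-1)$ divides $d$.

For the second claim, draw $d'=\lfloor d/2\rfloor$ uniform frequencies. For each $c\ne y$, the average of the cosines exceeds $\frac12$ with probability at most $e^{-d'/8}$. Since $pe^{-d'/8}<1$, some draw works for all nonzero differences $y-c$. Scaling the output weights by $2/d'$ gives margin at least $1$ and $N_F^2=4d/d'\le12$.

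**Part 2.** Draw $k$ uniformly from $[p]$. Let $w_r\in[0,2\pi)$ be $2\pi kr/p$ reduced modulo $2\pi$. Put $b=-w\cdot\bar x$ and $A_c=e^{-ib}\omega^{-kc}$. The target in Lemma C.2 is then $e_y$, and Parseval's identity allows $K=1$.

By Hoeffding's inequality, $B=C\sqrt{m\Lambda}$ works for all $k$ and all examples, with high probability. Also $\|A\|_2^2=p$ and $\|w\|_2^2\le Cp$. Apply the lemma with $\varepsilon=\frac18$ and double the scores.

**Part 3.** Draw $g\sim\mathcal N(0,C\Lambda I_p)$. By Lemma C.1,
$$\Gamma_{ik}:=\mathbb Ee^{ig\cdot(z_k-z_i)}\in[0,e^{-10\Lambda}]\quad(i\ne k),\qquad \Gamma_{ii}=1. \tag{4}$$
For $B=C\Lambda^{3/2}$, the event $\mathcal G=\{\max_i|g\cdot z_i|\le B\}$ fails with probability at most $e^{-10\Lambda}$. On $\mathcal G$, set
$$A=\sum_ie_{y_i}e^{-ig\cdot z_i},\qquad w\cdot x+b=g\cdot z .$$
Off $\mathcal G$, set $A$, $w$ and $b$ to zero.

The target at $x_k$ is within $2ne^{-10\Lambda}$ of $e_{y_k}$. For a unit vector $u$,
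$$\mathbb E|u\cdot A|^2\le\sum_{i,k}u_{y_i}u_{y_k}\Gamma_{ik}\le2\max_cn_c .$$
So $K=C\Lambda n/p$ is admissible. Also $\|A\|_2^2\le pK^2$ and $\mathbb E\|w\|_2^2\le C\Lambda p/m$.

Apply Lemma C.2 with $\varepsilon=\frac18$ and double the scores. The resulting scale is at most $\Lambda^C\sqrt{n/p}$ for sigmoidal activations and $\Lambda^C\sqrt{n/(pm)}$ for ReLU, as claimed.

**Part 4.** Let $k=\lceil\log_2p\rceil$. We first show that one bit per example can be stored up to sign.

*Claim.* For every $a\in\{0,1\}^n$, there is a scalar two-layer ReLU network $\phi$ of width at most $\Lambda^Cn/p$ with
$$\big||\phi(x_i)|-a_i\big|\le\frac1{4k}\ \text{ for all }i,\qquad \|V\|_F\|W\|_F\le M_0:=\Lambda^C\sqrt{n/m}.$$

Take $g$ as in part 3, a uniform phase $\varphi\in[0,2\pi]$, and independent uniform signs $\epsilon_i$. Put
$$u=2\sum_i\epsilon_ia_i\cos(g\cdot z_i+\varphi)\frac{z_i}{\|z_i\|_2^2}.$$
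By (4), for every choice of signs and every example $l$,
$$\mathbb E_{g,\varphi}\big[(u\cdot z_l)\cos(g\cdot z_l+\varphi)\big]=\sum_i\epsilon_ia_i\Gamma_{il}\frac{z_i\cdot z_l}{\|z_i\|_2^2}=\epsilon_la_l+O(e^{-8\Lambda}). \tag{5}$$

Lemma C.1 gives $\sum_i(z_i\cdot z_l)^2\le C\Lambda^3n/p$. Put $D=C\Lambda^2\sqrt{n/p}$ and $\mathcal G'=\mathcal G\cap\{\max_l|u\cdot z_l|\le D\}$. By Hoeffding's inequality over the signs, $\mathcal G'$ fails with probability at most $2e^{-10\Lambda}$. Also $\mathbb E\|u\|_2^2\le Cn$. By Markov's inequality, we can fix the signs so that both bounds hold up to a factor $3$.

The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Truncate the expansion of $\alpha=\arcsin(\sin\alpha)$ after $C\Lambda$ terms. This gives
$$P(\alpha)=\sum_{|j|\le C\Lambda}q_j\sin(j\alpha),\qquad q_{-j}=-q_j,\qquad \sum_j|q_j|\le2,$$
with $|P(\alpha)-\alpha|\le e^{-10\Lambda}$ on $[-1,1]$. Since $q$ is odd, $P(\alpha)\cos t=\sum_jq_j\sin(j\alpha+t)$. By (5), the function
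$$D\,\mathbb E_{g,\varphi}\Big[\mathbf 1_{\mathcal G'}\sum_jq_j\sin\big((g+ju/D)\cdot z+\varphi\big)\Big]$$
is within $1/(8k)$ of $\epsilon_la_l$ at each $x_l$.

Drawing $j$ with probability proportional to $|q_j|$ puts this function in the form of Lemma C.2. The output is scalar, $K=4D^2$, $B=C\Lambda^{3/2}$ and $\mathbb E\|w\|_2^2\le C\Lambda p/m$. The lemma with $\varepsilon=1/(8k)$ proves the claim.

*Assembling the network.* Apply the claim to each binary digit of the label, obtaining $\phi_0,\dots,\phi_{k-1}$. Balance the two norms within each of these networks and place the networks side by side. Let the second hidden layer hold the $2k$ values $(\pm\phi_j)_+$. Then $\|W_1\|_F\|W_2\|_F\le2kM_0$.

Copy these values through the remaining hidden layers, at a factor $\sqrt{2k}$ each. With $c_j$ the $j$th digit of $c$, output
$$f_c=-2\sum_j\big(c_j+(1-2c_j)|\phi_j|\big).$$
At a training input, this is within $\frac12$ of minus twice the Hamming distance between $c$ and the label. Hence $\gamma(S)\ge1$. As $\|V\|_F=2\sqrt{2kp}$ and $2k\le\Lambda^2$, we obtain $N_F\le\Lambda^{L+C}\sqrt{n/(pm)}$. This settles the case $L\le4$.

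For $L\ge5$ there is a second option. Use the third hidden layer to recover each digit exactly as $(3|\phi_j|-1)_+-(3|\phi_j|-2)_+$. Use the fourth to form the integer $y$. Copy this single value with weight $1$, and output $f_c=2cy-c^2$. The margin is at least $1$.

Here $\|W_3\|_F=6\sqrt k$, $\|W_4\|_F\le2p$ and $\|V\|_F\le2p^{3/2}$. Thus $N_F\le p^2\Lambda^C\sqrt{n/(pm)}$. ∎

## D Proof of the margin bound

Define the *offset* of a two-layer network as $\beta'=\beta$ for bounded activations and $\beta'=f(\bar x)$ for ReLU. Condition (2) implies $Q\le\sqrt n$. So if $N_{\rm row}\le Q$, then $\|f(x)-\beta'\|_\infty\le pmn$ at every input.

**Proposition D.1.** *Assume (2). Let $\psi(u,y)$ be $2$-Lipschitz in $u\in\mathbb R^p$ for the sup norm. With high probability, the following holds for every two-layer network with $N_{\rm row}\le Q$ and $\|\beta'\|_\infty\le3pmn$. If $\psi(f(x_i),y_i)\ge1$ for all but $\varepsilon n$ examples, then $\mathbb P[\psi(f(X),Y)<\frac12]\le16\varepsilon$.*

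Theorem 5.2 follows by taking $\psi$ to be the margin. To bound the offset, shift it so that its largest entry is zero, and raise all entries below $-3pmn$ to that value. The affected classes trail the top score by more than $1$, both before and after. So the events $\{\gamma\ge1\}$ and $\{\gamma\ge\frac12\}$ are unchanged.

We use the following form of Zhang's covering bound.

**Lemma D.2.** *Fix vectors $\zeta_1,\dots,\zeta_N$ of norm at most $r$, and let $a,\tau>0$. There is a set of at most $(2N+1)^{a^2r^2/\tau^2}$ vectors, each of norm at most $2a$, with the following property. For every $w$ with $\|w\|_2\le a$, some member $u$ satisfies $\max_i|(w-u)\cdot\zeta_i|\le\tau$.*

*Proof.* Start at $u=0$. While some index $i$ violates the bound, add $\pm\tau\zeta_i/r^2$ to $u$, with the sign of $(w-u)\cdot\zeta_i$. Each step decreases $\|w-u\|_2^2$ by at least $\tau^2/r^2$. So there are at most $a^2r^2/\tau^2$ steps, and $\|u\|_2\le2a$ throughout. Counting the sequences of steps gives the bound. ∎

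**Proof of Proposition D.1.** Let $Z$ consist of $S$ and an independent second sample of size $n$. Assume $Z$ satisfies the first two bounds of Lemma C.1. In Steps 1–3, functions are restricted to $Z$.

*Step 1: normalization.* We write
$$f=\beta'+\sum_j\pi_ja_j\phi_j,\qquad a_j\in\mathbb R^p,\qquad \max_c\sum_j\pi_ja_{jc}^2\le Q^2,$$
where $\pi$ is a probability vector. For bounded activations, take $\pi_j=1/d$ and let $\phi_j$ be the $j$th unit.

For ReLU, omit constant units and take $\pi_j=\|W_j\|_2^2/\|W\|_F^2$, where $W_j$ here denotes row $j$. By homogeneity, we may take $\phi_j$ of the form $(w\cdot(x-\bar x)+b)_+-b_+$ with $\|w\|_2=\sqrt p$.

*Step 2: covering one unit.* Put $H'=\Lambda^CH$. We claim that every such $\phi$ satisfies $|\phi|\le\sqrt{H'}$. We also claim that, for every $\tau>0$, these functions have a sup-norm $\tau$-net of size at most $\exp(H'/\tau^2)$ whose members have mean square at most $H'/p$. When $\tau$ is at least the uniform bound on the units, we use the net $\{0\}$. For smaller $\tau$ we argue as follows.

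- For sine, a grid in $(w,b)\in[0,2\pi]^{p+1}$ gives a net of size $(Cm/\tau)^{p+1}$.
- For sigmoidal activations, round the output down to a multiple of $\tau$. The result is determined by the signs of at most $Cn/\tau$ affine functions of $(w,b)$. There are at most $(Cn/\tau)^{p+1}$ such patterns.
- For ReLU, we have $|w\cdot(x-\bar x)|\le r:=C\sqrt{pm\Lambda}$, so we may assume $|b|\le r$. Cover $w$ by Lemma D.2 and $b$ by a grid, each to accuracy $\tau/2$. A member of the net is bounded in absolute value by $|u\cdot(x-\bar x)|$ for some $\|u\|_2\le2\sqrt p$. By Lemma C.1, its mean square is at most $Cm\Lambda^2$.

*Step 3: covering the network.* Let $\tau_k=2^{-k}\sqrt{H'}$, and let $K\ge0$ be the first index with $Q\tau_K\le\frac1{32}$. Then $K\le C\Lambda$. Successive net approximations, starting from zero, give
$$\phi_j=\sum_{k=1}^K\Delta_{jk}+\text{a remainder bounded by }\tau_K .$$
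The remainders change each score by at most $\frac1{32}$. Each $\Delta_{jk}$ is bounded by $3\tau_k$, has mean square at most $4H'/p$, and belongs to a fixed family of size at most $\exp(2H'/\tau_k^2)$.

Fix a level $1\le k\le K$, and put $\alpha=1/(64K)$. We approximate $\sum_j\pi_ja_j\Delta_{jk}$ in three stages.

First, set to zero every $a_{jc}$ with $|a_{jc}|>3\tau_kQ^2/\alpha$. The second-moment bound shows that this changes each coordinate by at most $\alpha$.

Second, draw $N=\lceil C\Lambda\tau_k^2Q^2/\alpha^2\rceil$ indices $j_1,\dots,j_N$ from $\pi$. Using the truncated coefficients, put
$$U=N^{-1/2}(a_{j_1},\dots,a_{j_N}),\qquad h(x)=N^{-1/2}\big(\Delta_{j_1k}(x),\dots,\Delta_{j_Nk}(x)\big)^\top .$$
Each coordinate of $Uh(x)$ averages terms that are bounded by $9\tau_k^2Q^2/\alpha$ and have variance at most $9\tau_k^2Q^2$. By the inequalities of Bernstein and Markov, some draw has error at most $\alpha$ everywhere on $Z$ and $\|U\|_F^2\le4pQ^2$.

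Since $Q\tau_k>\frac1{64}$, we have $N\le\Lambda^C\tau_k^2Q^2$. So there are at most $\exp(2NH'/\tau_k^2)\le\exp(\Lambda^CHQ^2)$ possible maps $h$.

Third, fix $h$. The mean of $\|h(x)\|_2^2$ is at most $4H'/p$. Hence $\|h(x)\|_2^2\le8KH'/(p\varepsilon)$ outside at most $\varepsilon n/K$ points. Apply Lemma D.2 to $U$, with accuracy $\alpha$ and test vectors $e_ch(x)^\top$ at the remaining points. The resulting cover has logarithmic size at most
$$\frac{4pQ^2}{\alpha^2}\cdot\frac{8KH'}{p\varepsilon}\log(4np+1)\le\frac{\Lambda^CHQ^2}\varepsilon .$$

Now combine the levels, and round $\beta'$ to accuracy $\frac1{32}$. We obtain a family $\mathcal F$ with
$$\log|\mathcal F|\le\Lambda^C(HQ^2/\varepsilon+p).$$
Every admissible $f$ is within $\frac18$ of some $\tilde f\in\mathcal F$, in all coordinates, outside at most $\varepsilon n$ points of $Z$. The family depends on $Z$ only as a multiset.

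*Step 4: symmetrization.* Suppose some $f$ violates the proposition. By Chebyshev's inequality, with conditional probability at least $\frac12$ the second sample has at least $8\varepsilon n$ points with $\psi(f(x),y)<\frac12$. Then the set $\{\psi(\tilde f(x),y)<\frac34\}$ contains at most $2\varepsilon n$ points of the first sample and at least $7\varepsilon n$ of the second.

Swap the $i$th points of the two samples independently at random. For a fixed $\tilde f$, suppose the set has $N'\ge7\varepsilon n$ points in total. The imbalance above is at least $\frac59N'$. By Hoeffding's inequality, this has probability at most $\exp(-25N'/162)\le e^{-\varepsilon n}$.

The total failure probability is at most $2|\mathcal F|e^{-\varepsilon n}$ plus twice that of Lemma C.1. Under (2), this is at most $\delta$. ∎

## E Proofs of the separation theorems

**Proof of Theorem 5.1(1).** Put $T=\log(p/\lambda)>1$. Scale the second network of Theorem 4.2(1) by $T$. Its loss is at most $pe^{-T}=\lambda$, so $\inf J_\lambda\le13\lambda T^2$. Every $\lambda$-solution therefore has
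$$\widehat{\mathcal L}\le20\lambda T^2\le\varepsilon^2/4,\qquad \varepsilon:=9\sqrt\lambda\,T .$$
We may assume $\varepsilon<1$.

Let $\pi_i=\operatorname{softmax}(f(x_i))$ and $q_i=e_{y_i}-\pi_i$. Stationarity gives
$$\sum_iq_{ic}=0,\qquad \frac{2\lambda d}pV_c=\frac1n\sum_iq_{ic}\sin(Wx_i+b)^\top .$$
Only examples of class $c$ have $q_{ic}>0$, so $\sum_i|q_{ic}|\le2n_c\le4n/p$. It follows that $N_{\rm row}\le Q:=2/\lambda$.

Also $\sum_i\pi_{ic}=n_c\ge1$, so some $\pi_{ic}$ is at least $1/n$. Hence $\beta_c\ge\max_{c'}\beta_{c'}-2Q-\log n$. After a common shift, the offset meets the bound in Proposition D.1.

Apply that proposition with
$$\psi(u,y)=u_y-\log\sum_{c\ne y}e^{u_c}-\log(1/\varepsilon).$$
Condition (2) holds because $\varepsilon^2\ge\lambda$. The loss of an example is $\log(1+\varepsilon e^{-\psi})$, which exceeds $\varepsilon/4$ when $\psi<1$. So at most $\varepsilon n$ examples have $\psi<1$.

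A test point therefore has $\psi\ge\frac12$ with probability at least $1-16\varepsilon$. At such a point, the correct label has the largest score and receives probability at least $1-\varepsilon$. Both errors are at most $17\varepsilon$. ∎

**Proof of Theorem 5.1(2).** Let $M$ be the bound on $N_F$ in part 3 or 4 of Theorem 4.2. Scale that memorizer by $T=\log(e+pm/\lambda)$, so that its loss is at most $\lambda/m$.

For sigmoidal activations, the penalty is $\lambda N_F^2$ and $M\ge1$. Every $\lambda$-solution then has $N_F^2\le3T^2M^2$.

For ReLU, the product of the Frobenius norms of all layers is $pN_F$. After balancing its layers, the scaled memorizer has penalty at most $\lambda L(pTM)^{2/L}$. Moreover, $(pTM)^{2/L}\ge1/m$. By the AM–GM inequality, every $\lambda$-solution satisfies
$$L(pN_F)^{2/L}\le(1+1/L)(L+1)(pTM)^{2/L}.$$
In both cases $N_F\le eTM$. Theorem 4.1 with $t=1$ gives the result. ∎

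**Proof of Theorem 5.3.** Scale each interpolating network so that $\gamma(S)=1$.

*Part 1.* The lower bounds on $\bar\gamma^\star$ follow from Theorem 4.2, where the memorizer is needed only when $n\le n_\sigma$.

For the sine upper bound, take two examples with different labels. They give
$$2\le(e_y-e_{y'})^\top(f(x)-f(x'))\le2\sqrt2\,N_2.$$

For the other activations, $H=n_\sigma/m$. Apply Theorem 5.2 with $\varepsilon=\frac1{64}$ and $Q^2=n/(\Lambda^CH)$. Either $N_2>Q$, or the test margin is at least $\frac12$ with probability at least $\frac34$. In the second case, Theorem 4.1 forces $N_2\ge N_F\ge\sqrt m/C$. Thus $\bar\gamma^\star\le\max\{1/Q,C/\sqrt m\}$.

*Part 2.* By parts 1 and 2 of Theorem 4.2, such a network has $N_{\rm row}\le Q$, where $Q=4$ for sine and $Q=\Lambda^C\sqrt m$ otherwise. In each case $HQ^2+p\le\Lambda^Cn_\sigma$. Apply Theorem 5.2 with $\varepsilon=\Lambda^C\sqrt{n_\sigma/n}$. If $\varepsilon\ge1$, there is nothing to prove.

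*Part 3.* Choose a network with $\bar\gamma\ge0.999\,\bar\gamma^\star$. By part 1, it has $\kappa\le\Lambda^C\sqrt{n/n_\sigma}$. Add $tG$ to its output bias, where $t=1/(C\Lambda)$ and $G$ is a standard Gumbel vector.

The expected $0$–$1$ accuracy is $\operatorname{sacc}(f/t)\le e/p+C\sqrt{\kappa/t}$. With probability at least $\frac12$, the accuracy is at most twice this bound. With probability greater than $\frac12$, we have $\|tG\|_\infty\le0.001$, so the margin remains at least $0.998$. Some $G$ has both properties, and $N_2$ is unchanged. ∎

## F Proof of length extrapolation

Put $\xi=p\Lambda/n$. Condition on the training labels, and assume $n_c\ge n/(2p)$ for all $c$, which holds with high probability. For $u,v\in\mathbb R^p$, write $\langle u,v\rangle=\frac1p\sum_cu_cv_c$ and $|u|^2=\langle u,u\rangle$. Let $u^\circ$ be $u$ minus its mean.

Consider one unit $h(x)=\sin(w\cdot x+b)$. Let $\mu_c=\mathbb E[h\mid Y=c]$ under the training distribution, and let $\hat\mu_c$ be the corresponding sample mean. With $\ell$ uniform on $\{m,\dots,2m\}$, define
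$$\phi_k=\frac1p\sum_re^{iw_r}\omega^{-kr},\qquad a_k=\mathbb E\big[e^{i(w\cdot X+b)}\omega^{-kY}\big]=e^{ib}\,\mathbb E_\ell\,\phi_k^\ell,\qquad \Delta=1-\max_k|a_k| .$$

*Step 1: only near-characters have large class variance.* Parseval's identity gives $\sum_k|\phi_k|^2=1$. Since $m\ge4$, we have $|a_k|\le|\phi_k|^4$, and hence $|a_k|\le\sqrt{1-\Delta}\,|\phi_k|^2$. Since $p$ is odd, the nonzero frequencies form disjoint pairs $\{k,-k\}$. Therefore
$$|\mu^\circ|^2=\frac14\sum_{k\ne0}|a_k-\overline{a_{-k}}|^2\le\frac12\Big(\sum_k|a_k|\Big)^2\le\frac{1-\Delta}2. \tag{6}$$

*Step 2: near-characters extrapolate.* Let $k$ maximize $|a_k|$, and put $h^\star(y)=\sin(2\pi ky/p+b)$. We claim that
$$\mathbb E_{\mathcal D_M}\big(h(X)-h^\star(Y)\big)^2\le C\Delta(M/m)^2\qquad(M\ge m). \tag{7}$$
This is immediate when $\Delta$ exceeds a small absolute constant, so assume it does not.

Write $\phi_k=re^{i\vartheta}$ with $r\ge0$ and $|\vartheta|\le\pi$. Then $r^m\ge\mathbb E_\ell r^\ell\ge1-\Delta$. Consequently,
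$$1-2\Delta\le|\mathbb E_\ell e^{i\ell\vartheta}|=\left|\frac{\sin((m+1)\vartheta/2)}{(m+1)\sin(\vartheta/2)}\right|\le1-\frac{\min\{1,m^2\vartheta^2\}}C .$$
Thus $m^2\vartheta^2\le C\Delta$. The left side of (7) is at most
$$\mathbb E_{\mathcal D_M}\big|e^{iw\cdot X}-\omega^{kY}\big|^2=2-2r^M\cos(M\vartheta)\le2\Delta M/m+M^2\vartheta^2,$$
which proves (7). Averaging (7) over the training lengths also gives
$$v:=\mathbb E\operatorname{Var}(h\mid Y)\le C\Delta,\qquad |\mu-h^\star|^2\le C\Delta. \tag{8}$$

*Step 3: uniform concentration.* We show that, with high probability, every unit satisfies
$$|\hat\mu-\mu|^2\le C\xi,\qquad |\langle\mu^\circ,\hat\mu-\mu\rangle|\le C\sqrt{v\xi}+C\xi. \tag{9}$$
By periodicity, a grid of $e^{Cp\Lambda}$ units approximates every unit within $1/n$ on all inputs of length at most $2m$. This changes the entries of $\mu$ and $\hat\mu$, and also $\sqrt v$, by at most $1/n$. So it suffices to treat the grid.

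For a fixed $u$,
$$\langle u,\hat\mu-\mu\rangle=\sum_i\frac{u_{y_i}}{p\,n_{y_i}}\big(h(x_i)-\mu_{y_i}\big).$$
The terms are independent and centered. If $|u|\le1$, the squared coefficients sum to at most $2/n$. Hoeffding's inequality over the grid and a $\frac12$-net of $5^p$ vectors $u$ gives the first bound.

For $u=\mu^\circ$, the terms are bounded by $8/n$ and the total variance is at most $8v/n$. Bernstein's inequality gives the second bound. Combining (6), (8) and (9), we obtain
$$|\hat\mu^\circ|^2\le\frac{1-\Delta}2+C\sqrt{\Delta\xi}+C\xi\le\frac12-\frac\Delta4+C\xi. \tag{10}$$

*Step 4: a large margin forces near-characters.* Scale the network so that $\|V\|_2=1$. Let $\mathbf h(x)\in\mathbb R^d$ be its hidden layer, and let $\hat{\mathbf h}_c$ be the sample mean of $\mathbf h$ in class $c$. The margin is concave in the scores. So $V\hat{\mathbf h}_c+\beta$ has margin at least $\gamma(S)$ for label $c$.

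Average this inequality over the incorrect classes and then over $c$. Since $\sum_c(e_c-\mathbf 1/p)=0$, the bias cancels and we may center the $\hat{\mathbf h}_c$. The Cauchy–Schwarz inequality then gives
$$\gamma(S)\le\frac1{p-1}\sum_c(e_c-\mathbf 1/p)^\top V\hat{\mathbf h}_c\le\sqrt{\frac p{p-1}}\Big(\sum_{j=1}^d|\hat\mu_j^\circ|^2\Big)^{1/2},$$
where $j$ indexes the units. By hypothesis, $\gamma(S)\ge(1-\varepsilon)\gamma_0\sqrt d$. With (10), this yields
$$\frac1d\sum_j\Delta_j\le4\varepsilon+C\xi.$$

*Step 5: conclusion.* Summing (7), (8) and (9) over the units gives
$$\mathbb E_{\mathcal D_M}\|\mathbf h(X)-\hat{\mathbf h}_Y\|_2^2\le Cd\,(\varepsilon+\xi)(M/m)^2 .$$
An error requires $\sqrt2\,\|\mathbf h(X)-\hat{\mathbf h}_Y\|_2\ge\gamma(S)\ge\sqrt d/3$. Markov's inequality proves the upper bound in Theorem 6.1.

*The converse.* Take the Fourier network of width $2(p-1)$, and add $\vartheta=\sqrt\varepsilon/(2m)$ to every entry of $W$. At length $\ell$, its scores are
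$$f_c=\sum_{k\ne0}\cos\big(2\pi k(y-c)/p+\ell\vartheta\big)=\cos(\ell\vartheta)\,\big(p\mathbf 1\{y=c\}-1\big).$$
At the training lengths, $\cos(\ell\vartheta)\ge\cos\sqrt\varepsilon\ge1-\varepsilon$. So $\bar\gamma\ge(1-\varepsilon)\gamma_0$. At $M=\lceil\pi m/\sqrt\varepsilon\rceil$ we have $\cos(M\vartheta)\le0$, and every input is misclassified. ∎
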